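# A sharp log-concavity threshold for learning the noise scales of Gaussian process models

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to make Gaussian process methods robust is to give each observation its own noise scale $\sigma_i$ and fit the scales by marginal likelihood. We determine how strong the signal can be before this fit becomes intractable. Let $\rho$ be the largest eigenvalue of the prior covariance, in units of the smallest allowed $\sigma_i^2$, and let the noise density be proportional to $e^{-|z|^p/p}$, with $1\le p\le2$. For $\rho\le1$ we prove that the regression likelihood is log-concave, for all data, in the coordinates $\sigma_i^{1-2/p}$ (or $\log\sigma_i$, for Gaussian noise). For every $\rho>1$ its maximization is NP-hard. With $N$ observations, we give an algorithm and a hardness bound that match at log-likelihood error of order $N\min\{(\rho-1)^3,\log\rho\}$. For Gaussian noise, the exact threshold for non-global local maxima is $\rho=\sqrt{N/(N-1)}$. In classification, the problem is NP-hard for every $\rho>0$.

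## Introduction

Paninski (1) studied Gaussian process models in which the noise scales vary freely across observations, so that outliers can be discounted (2). Such models remain in active use (3, 4), and are closely related to sparse Bayesian learning (5). Proposition 2 of (1) asserts, among other things, that the likelihood is log-concave (l.c.) in $\{\sigma_i^{-1}\}$ for all data.

This assertion needs a further hypothesis. Suppose two observations share a latent value distributed as $\mathcal N(0,3)$, the noise is Gaussian, and $y=(5,5)$. On the region $\sigma_1,\sigma_2\ge1$, which is convex in the inverse scales, the likelihood has a strict local maximum at $\sigma=(1,1)$, yet it is larger at $\sigma=(4,4)$. (The argument in (1) needs the sets $\{(G,n):G+\sigma n=y\}$ to form a convex family in $\sigma^{-1}$, but they are lines rotating about a point.) With no signal, on the other hand, the assertion is clearly true. So we ask: *how much signal can the model carry before the noise scales become hard to fit, in any coordinates and by any method?*

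The strongest earlier positive result we know is due to Ament et al. (3). For Gaussian noise they prove strong log-concavity after a reparameterization, provided that the covariance is nearly diagonal and that $\|y\|$ is below an explicit bound. Faul and Tipping (6) prove unimodality in one variance at a time, and Zwiernik et al. (7) prove log-concavity on a data-dependent region for linear covariance models. Multiple maxima are known to occur in related models (8, 9). We know of no earlier sharp threshold or hardness result for this problem.

Two of our ideas have precedents. Letting a quadratic term absorb the concavity of a robust penalty goes back at least to (10). Using large mean-field blocks as bits, to show hardness just above a spectral threshold, is familiar from work on Ising models (11).

## Log-concavity and complexity background

As in (1), our positive results rest on the following fact (12).

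**Theorem (Prékopa).** *Every marginal of a l.c. function on a finite-dimensional space is l.c.*

We also use the fact that l.c. densities can be sampled in randomized polynomial time (13).

Our negative results use two hard problems on $m$-vertex graphs of maximum degree three. First, there is an absolute constant $\eta>0$ such that estimating the maximum cut to within $\eta m$ is NP-hard (14, 15). Second, computing the independence number is NP-hard even for planar graphs (16). Such a planar graph can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint lattice paths (17, 18).

## Gaussian process methods background

Let $G\in\mathbb R^N$ hold the values of the latent process at the inputs, which may repeat. The noise variables $n_i$ are i.i.d. and independent of $G$. They have density $e^{-V}$, where $V$ is finite, even, convex, and $C^2$ away from zero. By *power noise* we mean $V(z)=|z|^p/p+\text{const}$ with $1\le p\le2$. This family runs from Laplace to Gaussian noise.

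**Regression:** We observe $y_i=G_i+\sigma_in_i$. The likelihood is
$$L(\sigma)=\mathbb E_G\prod_i\sigma_i^{-1}e^{-V((y_i-G_i)/\sigma_i)}.$$

**Classification:** We observe only the sign of $G_i+\sigma_in_i$, and $L(\sigma)$ is the probability of the observed signs.

Each scale has a positive lower bound. After rescaling each coordinate, the constraint is $\sigma_i\ge1$. We write $L^*$ for the supremum of $L$ over this region.

A prior has *signal-to-noise ratio (SNR) at most $\rho$* if its density, on the affine hull of its support, is $e^{-|g|^2/2\rho}$ times a l.c. function. For $\mathcal N(\mu,C)$ this means $\lambda_{\max}(C)\le\rho$. The property survives conditioning on convex sets, so it also covers positivity-constrained processes and classification posteriors.

## Results

We first reduce log-concavity to a scalar inequality. Put $h(z)=zV'(z)$, and read $\sigma^{-a}$ as $\log\sigma$ when $a=0$.

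**Proposition 1 (Criterion).** *Fix $a\in\mathbb R$ and $\rho>0$. The regression likelihood is l.c. in $\{\sigma_i^{-a}\}$ for all $N$, all data, and all priors of SNR at most $\rho$, if and only if*
$$h'(z)^2\le\big(V''(z)+\rho^{-1}\big)\big(zh'(z)+a(1-h(z))\big)\quad\text{for all }z>0.\tag{A}$$
*If (A) fails, there is a counterexample with a Gaussian prior.*

**Proposition 2 (Threshold).** *For power noise and any prior of SNR at most $1$, the regression likelihood is l.c. in $\{\sigma_i^{-a_*}\}$ for all data, where $a_*=2/p-1$. No other exponent has this property. For Gaussian noise, the inverse scales $\{\sigma_i^{-1}\}$ have the corresponding property exactly up to SNR $1/3$.*

Thus the parameterization proposed in (1) is the right one for Laplace noise, while Gaussian noise calls for the logarithm. The next result does not depend on coordinates, and is exact at each sample size.

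**Proposition 3 (Local maxima).** *Consider regression with Gaussian noise, a Gaussian prior of SNR at most $\rho$, and $N\ge2$. If $\rho<\sqrt{N/(N-1)}$, then for all data the global maximum is the only point satisfying the first-order conditions for a constrained maximum. If $\rho>\sqrt{N/(N-1)}$, some such prior and data give a strict local maximum that is not global.*

Independent copies of one bad block give exponentially many local maxima for any fixed $\rho>1$. Our last result shows that no algorithm avoids the difficulty, and measures its size. For $\rho>1$ let
$$\kappa(\rho)=\min\{(\rho-1)^3,\ \log\rho\},$$
and let $\kappa(\rho)=0$ otherwise.

**Proposition 4 (Complexity).** *There are absolute constants $c_1,c_2>0$ such that the following hold. Fix rational $p\in[1,2]$ and $\rho>0$, and consider power noise with priors $\mathcal N(\mu,C)$ of SNR at most $\rho$.*

*(a) In regression, one can find $\sigma$ with $\log L(\sigma)\ge\log L^*-c_1\kappa(\rho)N-\varepsilon$ in time polynomial in $N$, $|y-\mu|$ and $1/\varepsilon$. The algorithm is randomized if $p<2$.*

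*(b) In regression with $\rho>1$, estimating $\log L^*$ to within $c_2\kappa(\rho)N$ is NP-hard, even when $\mu=0$ and $|y|=O(\sqrt N)$.*

*(c) In classification with $\mu=0$, estimating $\log L^*$ to within $cN$ is NP-hard for some $c=c(p,\rho)>0$.*

*(d) In regression with $p=2$ and $\rho>1$, estimating $\log L^*$ to within $1$ is NP-hard even for the squared-exponential kernel with inputs in the plane.*

For Gaussian noise the threshold has two useful interpretations.

**Leverage:** Take a kernel matrix $K$ of any magnitude. Free the scales in a set $T$ of suspected outliers, and fix the others at $1$. The relevant prior is the law of $G_T$ given the other observations; call its covariance $C_T$. The hat matrix $\mathcal H=K(K+I)^{-1}$ is the posterior covariance given all observations at unit scale, so $\mathcal H_{TT}=C_T(I+C_T)^{-1}$. Hence SNR at most $1$ means exactly
$$\lambda_{\max}(\mathcal H_{TT})\le 1/2 .$$
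In particular, for any kernel and any data, the likelihood is l.c. in the log-scales of any set of points whose leverages sum to at most one half.

**Condition number:** Consider the model $\mathcal N(0,\Sigma+\mathrm{diag}(\gamma))$ with $\gamma_i\ge0$. Put $\lambda=\lambda_{\min}(\Sigma)$, $C=\Sigma/\lambda-I$ and $\sigma_i^2=1+\gamma_i/\lambda$. Then $1+\rho$ is the condition number of $\Sigma$, which we may first reduce by diagonal rescaling.

In sparse Bayesian learning with known noise and a design of full column rank, the least-squares estimate follows this model, with $\Sigma$ proportional to the inverse Gram matrix. Evidence maximization is therefore a convex problem up to Gram condition number $2$, and is NP-hard under any larger bound.

By Gershgorin's theorem, log-concavity also holds for all data when $\Sigma$ is $\delta$-diagonally dominant with $\delta\le1/3$. The corresponding condition in (3) requires $\delta<(5-\sqrt{17})/4$ together with the bound on $\|y\|$.

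## Proofs

**Criterion.** Put $u=\log\sigma$, and let $w(u)$ be increasing with $w''=-aw'$. For constant $a$, this makes $w$ an affine function of $\sigma^{-a}$. Define
$$\Phi(r,w)=\frac{r^2}{2\rho}+V(re^{-u})+u,\qquad u\ge0.$$
Along a straight line in $(r,w)$ we have $\ddot u=a\dot u^2$. So, where $z=r/\sigma\neq0$,
$$\ddot\Phi=\Big(V''(z)+\frac{\sigma^2}{\rho}\Big)\frac{\dot r^2}{\sigma^2}-2h'(z)\frac{\dot r}{\sigma}\dot u+\big(zh'(z)+a(1-h(z))\big)\dot u^2.\tag{B}$$
Under (A) this form is nonnegative for all $\sigma\ge1$. When a line crosses $r=0$, the derivative $\dot\Phi$ jumps by $2V'(0+)|\dot r|/\sigma\ge0$. Lines inside $r=0$ are limits of other lines. Thus $\Phi$ is jointly convex.

Since $|g|^2-|y-g|^2$ is affine in $g$, we can write
$$L=\int f(g)\exp\Big(-\sum_i\Phi(y_i-g_i,w_i)\Big)\,dg,$$
where $f$ is l.c. and the integral is over the affine hull of the prior's support. Prékopa's theorem shows that $L$ is l.c. in $w$.

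Conversely, suppose (A) fails. By continuity, the Hessian of $\Phi$ has negative determinant at some $(\bar r,\bar w)$ with $\bar r>0$ and $\sigma>1$. Let all $G_i$ equal a single $\mathcal N(0,\rho/N)$ variable, so that the SNR is $\rho$. Let all $y_i=\rho b$, where $b=\Phi_r(\bar r,\bar w)$, and set all $w_i=w$. By Laplace's method, $-N^{-1}\log L$ converges pointwise to
$$\varphi(w)=\min_r\,[\Phi(r,w)-br]+\text{const}.$$
The minimand is strongly convex in $r$, and its minimizer at $\bar w$ is $\bar r$. Hence $\varphi''(\bar w)=\Phi_{ww}-\Phi_{rw}^2/\Phi_{rr}<0$. Pointwise limits of convex functions are convex, so $L$ is not l.c. for large $N$. $\square$

**Threshold.** For power noise and $x=z^p$, condition (A) becomes
$$p^2x\le\big(p-1+x^{a_*}/\rho\big)\big((p-a)x+a\big)\qquad(x>0).$$
Let $\rho=1$. Since $0\le a_*\le1\le p$, the weighted arithmetic–geometric mean inequality gives
$$p-1+x^{a_*}\ge p\,x^{a_*/p},\qquad (p-a_*)x+a_*\ge p\,x^{1-a_*/p}.$$
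Multiplying these proves (A) for $a=a_*$.

For any $a$, the two sides agree at $x=1$. If the inequality holds, their logarithmic derivatives must also agree there, which gives $1=(a_*+p-a)/p$ and so $a=a_*$. Finally, for $p=2$ and $a=1$ the condition is $4x\le(1+1/\rho)(x+1)$ for all $x>0$, that is, $\rho\le1/3$. $\square$

**Local maxima.** Take $\mu=0$ and $d_i=\sigma_i^2$. We minimize
$$J(d)=-\log\det P+y^tPy,\qquad P=(C+\mathrm{diag}(d))^{-1}.$$
With $v=Py$ we have $\partial_iJ=P_{ii}-v_i^2$. Call $d$ *stationary* if all $\partial_iJ\ge0$, with equality whenever $d_i>1$.

Let $\rho^2<N/(N-1)$. We claim that at a stationary point the Hessian is positive definite on the coordinates where $\partial_iJ=0$. Dividing each observation by $\sqrt{d_i}$ does not increase the SNR, so we may compute at $d=\mathbf 1$.

Let $H\ne0$ be a diagonal matrix supported on those coordinates, and put $x=Hv$. Then $|x|^2=\mathrm{tr}(HPH)$, which we normalize to $1$. Put $Q=I-P\succeq0$ and $t=x^tQx$, so that $0\le t\le\rho/(1+\rho)$. The second derivative in the direction $H$ is
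$$\ddot J=2x^tPx-\mathrm{tr}(PHPH)=1-2t+\mathrm{tr}(QHPH).$$
Cauchy–Schwarz gives $vv^t\preceq(v^tP^{-1}v)P$. Stationarity gives $|v|^2\le\mathrm{tr}P=N-\mathrm{tr}\,Q\le N-t$, so $v^tP^{-1}v\le(1+\rho)(N-t)$. Therefore
$$\ddot J\ge1-2t+\frac{t}{(1+\rho)(N-t)}.$$
For $N\ge2$ the right side decreases on $0\le t<1$. At $t=\rho/(1+\rho)$ it equals
$$\frac{N-(N-1)\rho^2}{(1+\rho)(N+(N-1)\rho)}>0,$$
which proves the claim.

Near a stationary point, then, $J$ is strictly increasing in the coordinates with $\partial_iJ>0$, which sit at their lower bound, and strictly convex in the others. So every stationary point is isolated and is a strict local minimum.

Next, $|v|\le|y|$ and $d_iv_i=(y-Cv)_i$, so $|v_i|\le(1+\rho)|y|/d_i$. Also $P_{ii}\ge1/(d_i+\rho)$. Thus there is an $R$ such that $\partial_iJ>0$ whenever $d_i\ge R$.

Consider projected gradient descent on $[1,R]^N$ with a small fixed step. This is a continuous map, and it lowers $J$ by at least a constant times the squared step length. Its fixed points are the stationary points, which are finite in number, so every orbit converges to one of them. Each is an isolated strict local minimum and hence attracts a neighborhood of itself. The basins are therefore open, and they partition a connected set. There can be only one.

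For the converse, take $C=(\rho/N)\mathbf 1\mathbf 1^t$ and $y$ proportional to $\mathbf 1$. Then
$$\frac{d}{ds}J(s\mathbf 1)=\frac{\chi(s)-|y|^2}{(s+\rho)^2},\qquad \chi(s)=\frac{(N-1)(s+\rho)^2}{s}+s+\rho .$$
If $\rho^2>N/(N-1)$, then $\chi'(1)=N-(N-1)\rho^2<0$. So when $|y|^2=\chi(1)$, some $s>1$ has $J(s\mathbf 1)<J(\mathbf 1)$. This remains true when $|y|^2$ is decreased slightly. By symmetry, every $\partial_iJ(\mathbf 1)$ is then positive, so $\mathbf 1$ is a strict local minimum of $J$ that is not global. $\square$

**Complexity: the algorithm.** First let $\rho\le1$, and put $r=y-G$. Then
$$\partial\log L/\partial u_i=\sigma_i^{-p}\,\mathbb E\big[|r_i|^p\mid y\big]-1 .$$
By Jensen's inequality, for all $\sigma\ge1$ the posterior has density at most $\exp(\sum_i\mathbb E|r_i|^p/p)$ with respect to the prior. Gaussian tail bounds then show that the posterior moments of $r$, of any fixed order, are polynomially bounded. So the maximum lies in a box $[1,R]^N$ with $R$ polynomial.

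In the coordinates $w$ we are maximizing a concave function on a cube, with polynomial diameter and Lipschitz constant. The gradient is explicit if $p=2$. Otherwise it can be estimated to inverse-polynomial accuracy by sampling the l.c. posterior. Projected gradient ascent gives (a).

For $1<\rho\le2$ we bend the coordinate near the lower bound and add a small penalty. Formula (B) remains valid when $a$ depends on $u$. Put
$$\lambda(u)=\min(1,e^{2u}/\rho),\qquad a(u)=p-(p-a_*)/\lambda(u).$$
Let $\pi(u)$ vanish for $u\ge\frac12\log\rho$ and solve $\pi''+a\pi'=p(1/\lambda-1)$.

For $\Phi+\pi$, the coefficient of $\dot u^2$ in (B) becomes $\lambda^{-1}((p-a_*)|z|^p+a_*)$. The first coefficient is at least $\lambda(V''+1)$. Their product is at least $h'^2$, by the proof of Proposition 2. Hence $L\,e^{-\sum_i\pi(u_i)}$ is l.c. in the new coordinates, and can be maximized on the box as before.

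The equation for $\pi$ has bounded coefficients and a right side at most $2(\rho-1)$, on an interval of length at most $(\rho-1)/2$. So $|\pi|=O((\rho-1)^3)$, with an absolute constant. This gives (a).

For $\rho>2$, restrict to $\sigma_i\ge\sqrt\rho$, where the SNR is at most $1$. Since $L(\sqrt\rho\,\sigma)\ge\rho^{-N/2}L(\sigma)$, this costs at most $\frac N2\log\rho$. $\square$

**Complexity: hardness.** Here $O(\cdot)$ constants may depend on $p$ and $\rho$.

*Step 1: blocks.* Take $m$ inputs and repeat each $M$ times, with $M$ even, so that $N=mM$. Let the $m$ latent values have law $\mathcal N(0,K/M)$, where $0\prec K\preceq\rho I$. The SNR is then at most $\rho$.

In regression, let every observation in block $j$ equal $y_j$, where $\sum_jy_j^2=O(m)$. Put
$$\psi(r)=\min_{\sigma\ge1}[V(r/\sigma)+\log\sigma]=V(0)+\begin{cases}|r|^p/p,&|r|\le1,\\ 1/p+\log|r|,&|r|>1.\end{cases}$$
In classification, give each block $M/2$ labels of each sign. Put $y_j=0$ and $\psi(r)=-\frac12\log(F(|r|)/2)$, where $F$ is the distribution function of the noise.

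In both cases $\psi$ is even, Lipschitz and bounded below. The supremum over scales of the conditional likelihood of block $j$, given its latent value $g_j$, is $e^{-M\psi(y_j-g_j)}$. Define
$$E(g)=\tfrac12g^tK^{-1}g+\sum_j\psi(y_j-g_j),\qquad E_*=\min E .$$
We claim that
$$M^{-1}\log L^*=-E_*+O(m/\sqrt M).\tag{C}$$

For the upper bound, integrate $e^{-ME}\le e^{-(M-1)E_*}e^{-E}$. This gives $L^*\le M^{m/2}e^{-(M-1)E_*-m\inf\psi}$, and $E_*\le E(0)=O(m)$.

For the lower bound, let $g^*$ minimize $E$, and use the scales that are optimal at $g^*$ (as a limit, if some are infinite). Shifting the Gaussian and applying Jensen's inequality gives
$$\log L\ge-\tfrac M2\,g^{*t}K^{-1}g^*+\mathbb E\log \Pr(\text{data}\mid g^*+\xi),\qquad \xi\sim\mathcal N(0,K/M).$$
At $g^*$, the arguments of $V$ lie in $[-1,1]$ and those of $F$ are nonnegative. So the perturbation $\xi_j$ costs each observation $O(|\xi_j|+\xi_j^2)$, which has mean $O(M^{-1/2})$. This proves (C).

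*Step 2: two wells.* Let $U(r)=r^2/2\rho-br+\psi(r)$. We find $b$ such that $U$ has two minimizers $r_0<r_1$ and, with $\Delta=r_1-r_0$,
$$U(r_0+\Delta x)-\min U\ \ge\ \Gamma\,\mathrm{dist}(x,\{0,1\})^2\quad\text{for all }x\in\mathbb R.\tag{D}$$
Here $\Gamma>0$, and in regression $\Gamma$ is at least an absolute constant times $\kappa(\rho)$.

In classification, take $b=0$. Then $U$ is even, strongly convex on each half-line, and has $U'(0+)<0$. So (D) holds with $r_0=-r_1$, for every $\rho>0$.

In regression with $\rho>1$, the derivative $U'$ increases on $(0,1]$, decreases on $[1,\sqrt\rho]$, and then increases. For $2/\sqrt\rho<b<1+1/\rho$, the restriction of $U$ to $[0,\infty)$ has local minima $r_0\in[0,1)$ and $r_1>\sqrt\rho$, and a local maximum $s\in(1,\sqrt\rho)$. The difference $U(r_1)-U(r_0)$ changes sign over this range of $b$. Choose $b$ so that it vanishes, and let $\beta=U(s)-U(r_0)$ be the height of the barrier. We treat three ranges of $r$.

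- On $(0,s]$, the ratio $U'(r)/(r-r_0)$ is nonincreasing, because $U'$ is concave on $(0,1]$ and is positive and decreasing on $[1,s)$. Hence $(U(r)-U(r_0))/(r-r_0)^2$ is nonincreasing, and so is at least $\beta/\Delta^2$.
- On $[s,\infty)$, the ratio $U'(r)/(r-r_1)=(r-s)/(\rho r)$ is increasing and is at most $1/\rho$. Hence $(U(r)-U(r_1))/(r-r_1)^2\ge\beta/\Delta^2$, and also $\beta/\Delta^2\le1/(2\rho)$.
- For $r<0$ we have $U(r)\ge U(0)+r^2/2\rho$. By the previous two cases, $U(r)-U(r_0)\ge\beta(r^2+r_0^2)/\Delta^2\ge\beta(r-r_0)^2/(2\Delta^2)$.

Thus (D) holds with $\Gamma=\beta/2$.

To bound $\beta$, replace $U$ by its minimum value on $[r_0,r_1]$. The result is convex on $[0,\infty)$ and lies between $U-\beta$ and $U$. With $k=\sqrt\rho$, it follows that
$$\beta\ \ge\ U\Big(\frac{1+k}2\Big)-\frac{U(1)+U(k)}2=\log\frac{1+k}{2\sqrt k}-\frac{(k-1)^2}{8k^2}.$$
The right side is positive, since $U$ is strictly concave on $[1,k]$. It is asymptotic to $(\rho-1)^3/64$ as $\rho\downarrow1$, and to $\frac14\log\rho$ as $\rho\to\infty$. It is therefore at least an absolute constant times $\kappa(\rho)$.

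*Step 3: encoding a graph.* Take an $m$-vertex graph of maximum degree three, with unsigned vertex–edge incidence matrix $S$. Put $B=SS^t$ and $\Lambda(x)=\frac12x^tBx-f^tx$. We use two choices of $f$.

- If $f_j=\deg(j)$, the minimum of $\Lambda$ on $\{0,1\}^m$ is $-\frac12$ times the maximum cut.
- If $f_j=1+\frac12\deg(j)$, then $\Lambda(x)=\sum_{\text{edges}}x_ix_j-\sum_jx_j$ on $\{0,1\}^m$. Its minimum there is minus the independence number.

Call this minimum $\Lambda_*$. For $\epsilon>0$, define $K$ and $y$ by
$$K^{-1}=\rho^{-1}I+\epsilon B,\qquad K^{-1}y=b\mathbf 1+\epsilon(r_0B\mathbf 1+\Delta f).$$
Then $K\preceq\rho I$ and $|y|^2=O(m)$. In classification, the first choice of $f$ gives $y=0$, as Step 1 requires. Substitute $y-g=r_0\mathbf 1+\Delta x$ and put $\tau=\epsilon\Delta^2$. Expanding the quadratic gives
$$E=E_0+\sum_j\big(U(r_0+\Delta x_j)-\min U\big)+\tau\Lambda(x),$$
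where $E_0$ is the value of $E$ at $x=0$.

Write $x=\hat x+e$, with $\hat x$ a nearest point of $\{0,1\}^m$. The function $\Lambda$ is convex, and its partial derivatives at $\hat x$ are at most $4$ in absolute value. By (D), $E\ge E_0+\tau\Lambda(\hat x)+\sum_j(\Gamma e_j^2-4\tau|e_j|)$. Consequently
$$E_0+\tau\Lambda_*-4m\tau^2/\Gamma\ \le\ E_*\ \le\ E_0+\tau\Lambda_* .\tag{E}$$

For (b) and (c), use the first choice of $f$, and a rational $\epsilon$ with $\eta\Gamma/32\le\tau\le\eta\Gamma/16$. By (C) and (E), an estimate of $\log L^*$ to within $\eta^2\Gamma N/256$ determines the maximum cut to within $\frac34\eta m+O(m/\sqrt M)$. For a large constant $M$, this is less than $\eta m$. Since $E_*$ is Lipschitz in $y$ for the $\ell^1$ norm, it suffices to compute $y$ and $E_0/m$ to a fixed precision. This proves (b) and (c).

*Step 4: the squared-exponential kernel.* Let $p=2$, and apply Steps 2 and 3 with a rational $\rho_0\in(1,\rho)$ in place of $\rho$.

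Draw a planar graph of maximum degree three on the grid, dilate it by five, and subdivide its edges at every lattice point. If an original edge now has an even number of steps, take one of its straight runs of five steps and replace the middle step by the other two sides of an equilateral triangle. (Parity adjustments of this kind appear in (18).) Every edge has now been subdivided an even number of times, which raises the independence number by half the number of new vertices. The new graph has $m$ vertices at mutual distance at least $1$, and all its edges have length $1$.

Place a block at every vertex, and another at the midpoint of every edge. Index these two sets by $1$ and $2$. Use the kernel
$$K'(t,t')=\rho_0\,\delta^{4|t-t'|^2},\qquad \delta=e^{-\lceil2\log m\rceil}.$$
By the parallelogram law, a midpoint is at squared distance at least $3/4$ from any vertex not on its edge, and at least $1/4$ from any other midpoint. Summing rows over these separated points gives, in operator norm,
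$$K'_{11}=\rho_0I+O(\delta^4),\qquad K'_{12}=\rho_0\delta S+O(\delta^3),\qquad K'_{22}=\rho_0I+O(\delta).$$
These estimates are unaffected by rounding the triangle coordinates to within $\delta^3$. In particular, $K'\preceq\rho I$ for large $m$.

Set the midpoint data to zero. At the vertices, use the data of Step 3, with the second choice of $f$ and $\epsilon=\delta^2/(1+\rho_0)$.

A minimizer of the resulting energy satisfies $g=K'\psi'(y-g)$, and $|\psi'|\le1$. At a midpoint this gives $g_j+\rho_0\psi'(g_j)=O(\delta)$, so $|g_j|\le1$. Now $\psi(r)\le\psi(0)+r^2/2$, with equality on $[-1,1]$. We may therefore replace $\psi$ by this quadratic at the midpoints without changing the minimum. Minimizing over the midpoint coordinates leaves, up to a known constant, the energy on the vertices with covariance
$$\tilde K=K'_{11}-K'_{12}(K'_{22}+I)^{-1}K'_{21}=\rho_0I-\rho_0^2\epsilon B+O(\delta^3).$$

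Thus $\tilde K^{-1}=\rho_0^{-1}I+\epsilon B+O(\delta^3)$. Minimizers have $|g|^2=O(m)$, so the minimum differs from that of Step 3 by $O(m\delta^3)$. Take $M=2m^{12}$. By (C) and (E),
$$M^{-1}\log L^*=\text{(known constant)}+\tau\alpha+O(m^{-5}),$$
where $\alpha$ is the independence number and $\tau$ is of order $m^{-4}$. The numbers $b,r_0,r_1$, and hence the data and the constant, can be computed to the required inverse-polynomial accuracy by bisection. So an estimate of $\log L^*$ to within $1$ determines $\alpha$ for large $m$. This proves (d). $\square$

## Discussion

Fitting one noise scale per observation has a sharp computational threshold. In Gaussian regression, the fit is a convex problem whenever the observations with free scales carry, in every direction, no more information than the prior and the remaining data. Any hyperprior that is l.c. in the coordinates of Proposition 2 then gives a l.c. posterior over the scales, which can be sampled as well as maximized. Above the threshold, the unavoidable loss per observation grows first cubically and then logarithmically in the SNR, unless NP has randomized polynomial-time algorithms.

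The negative results concern worst-case data, and typical data may be easier. We have also held the mean and kernel fixed. For l.c. noise outside the power family, Proposition 1 still decides log-concavity in every power coordinate, but we have not located the computational threshold.
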